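# Identification of the Number of Mixture Components from the Relative Order of a Few Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-parametric mixture of product distributions, the number of components equals, under linear independence, the rank of an integral operator $T$. This rank is unchanged by increasing transformations of the coordinates. We ask how many observations must be compared at a time if their relative order alone is to reveal whether $\operatorname{rank}(T)\le r$. The answer is three per component, up to an additive constant. We construct a nonnegative functional of the order of $3r+2$ observations which vanishes exactly when $\operatorname{rank}(T)\le r$. The degree $3r+2$ is the smallest possible if either variable is a vector, and is within one of the smallest if both are scalars. We also construct mixtures with $r$ and $r+1$ components for which the order of $3r-1$ observations has the same distribution. These results extend the theory of Hoeffding, Yanagimoto, and Bergsma and Dassios from independence to any number of components, and they yield a consistent estimator that needs no kernel, bandwidth or partition.

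## 1. Introduction

We consider a random vector $X=(X^1,X^2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ whose two parts are independent given a latent variable with $M$ values, so that its density is

$$f(x,y)=\sum_{m=1}^M\pi_m f^1_m(x)f^2_m(y).\tag{1.1}$$

Kwon and Mbakop [11] show that the operator $[Tu](y)=\int u(x)f(x,y)\,dx$ has rank at most $M$, with equality when each of the families $\{f_m^1\}$ and $\{f_m^2\}$ is linearly independent. They estimate this rank by thresholding the singular values of a smoothed empirical operator, and they leave open the choice of kernel and bandwidth.

Neither $M$ nor $\operatorname{rank}(T)$ changes when a coordinate is transformed by a strictly increasing function, as when incomes are replaced by their logarithms. The smoothed operator does change. What survives all such transformations of a sample $X_1,\dots,X_k$ is its *pattern* $\Pi_k$, the list of the $d_1+d_2$ orderings of the observations by their coordinates. This paper asks how large $k$ must be for the distribution of $\Pi_k$ to decide whether $\operatorname{rank}(T)\le r$.

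For $r=1$ the hypothesis is independence, and the question is classical. Hoeffding's coefficient $D$ [6] uses five observations. For two scalars four are enough (Yanagimoto [15], Bergsma and Dassios [3], Král' and Pikhurko [9]), and three are not (see [9]). To our knowledge the question has not been considered for $r\ge2$, where the hypothesis covers an infinite-dimensional family of copulas.

We obtain four results. First, the mean squared determinant of a contingency table cut at $r$ random observations depends on patterns of size $3r+2$, and it vanishes exactly when $\operatorname{rank}(T)\le r$. Secondly, no functional of smaller degree has this property if $d_1+d_2\ge3$, and none of degree below $3r+1$ has it if $d_1=d_2=1$. Thirdly, even the whole distribution of $\Pi_{3r-1}$ cannot separate $r$ components from $r+1$. Fourthly, without linear independence, patterns of no fixed size decide whether three components suffice.

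The paper closest to ours is Weihs, Drton and Meinshausen [14], which builds measures of dependence between vectors by integrating squared $2\times2$ minors. Our functional is the analogue of one of theirs for larger minors. Baringhaus and Grübel [1] use pattern frequencies in goodness-of-fit, two-sample and symmetry tests, and Glebov et al. [5] study individual copulas that are determined by finitely many pattern probabilities. McCormack [13] studies the smallest sample size at which a multinomial hypothesis has an unbiased test; Corollary 2.1 determines this quantity for pattern tests of $\operatorname{rank}(T)\le r$. Our lower bounds use two classical tools, Chen's iterated integrals [4] and the Thue–Morse words in the form of Mal'cev's identity [12].

Section 2 states the identification results and relates them to the partitions of Kasahara and Shimotsu [8]. Section 3 derives an estimator, Section 4 concludes, and Section 5 contains the proofs.

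**Notation.** We write $F$ for the distribution function of $X$, $f^1,f^2$ for the marginal densities, and $G(x,y)=F(x,y)-F(x,\infty)F(\infty,y)$. Inequalities between vectors are coordinatewise, and $(u\otimes v)(x,y)=u(x)v(y)$. A step function is a finite linear combination of indicators of boxes. For noncommuting symbols, $[p,p']=pp'-p'p$.

## 2. Model and identification

Let $\mathcal F$ be the class of all densities (1.1), with $M$ finite but arbitrary. We let $T$ act on bounded functions, so that $\operatorname{rank}(T)$ is the least number of signed products whose sum is $f$. Throughout, $r\ge1$.

**Definition 2.1.** A *pattern functional of degree $k$* is a map $\Psi(f)=E_f\psi(\Pi_k)$, where $\psi$ is a real function. It is *$r$-consistent* if, for every $f\in\mathcal F$, we have $\Psi(f)=0$ if and only if $\operatorname{rank}(T)\le r$.

No condition is imposed on the sign of $\Psi$ or on the form of $\psi$.

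### 2.1. A functional of degree $3r+2$

Let $X_1,\dots,X_r$ be independent copies of $X$, let $X_0=(\infty,\infty)$, and define

$$D_r=E\Big[\Big(\det\big(F(X_i^1,X_j^2)\big)_{0\le i,j\le r}\Big)^2\Big]=E\Big[\Big(\det\big(G(X_i^1,X_j^2)\big)_{1\le i,j\le r}\Big)^2\Big].\tag{2.1}$$

The determinants agree because $F(\infty,\infty)=1$. The functional $D_1$ is Hoeffding's $D$.

If $Y_0,\dots,Y_r$ are further independent copies of $X$, the first determinant is the conditional expectation of

$$\det\big(\mathbf 1\{Y_i^1\le X_i^1,\ Y_i^2\le X_j^2\}\big)_{0\le i,j\le r},\tag{2.2}$$

since the rows are conditionally independent. Multiplying two versions of (2.2), with the same $X_i$ and independent $Y_i$, gives a function $\psi_r$ such that $D_r=E\psi_r(\Pi_{3r+2})$.

**Theorem 2.1.** *For all $d_1,d_2$, the pattern functional $D_r$ is $r$-consistent.*

There is no assumption on the support of $f$. This requires an argument, because (2.1) only sees minors whose diagonal points lie in the support.

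### 2.2. Lower bounds

**Theorem 2.2.** *An $r$-consistent pattern functional has degree at least $3r+2$ if $d_1+d_2\ge3$, and at least $3r+1$ if $d_1=d_2=1$.*

A randomized test of level $\alpha\in(0,1)$ is *strictly unbiased* if its power exceeds $\alpha$ at every alternative.

**Corollary 2.1.** *Let $d_1+d_2\ge3$. In the model $\mathcal F$, a strictly unbiased test of $\operatorname{rank}(T)\le r$ based on $\Pi_N$ exists if and only if $N\ge3r+2$.*

**Remark 2.1.** Without invariance $2r+2$ observations suffice, since the cut points in (2.1) could be drawn from a fixed normal distribution. For vectors, invariance therefore costs all of the $r$ observations that we spend on cut points. For $r=1$, Theorem 2.2 also answers negatively the conjecture, in Section 4.2 of the arXiv version of [14], that the four-point coefficient $\tau_P^*$ detects every dependence.

Theorem 2.2 concerns a single linear function of the pattern probabilities. The next result applies to every function of them.

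**Theorem 2.3.** *For all $d_1,d_2$ there are two densities (1.1), with $M=r$ and $M=r+1$, under which $\Pi_{3r-1}$ has the same distribution. Both satisfy the linear independence condition, are positive on the unit cube, and have uniform marginals.*

For two scalars, a pair of functionals comes within one observation of this bound.

**Proposition 2.1.** *Let $d_1=d_2=1$ and $r\ge4$. There are pattern functionals $A_r$ and $B_r$ of degree $3r+1$ with the following property. If $f\in\mathcal F$ is positive almost everywhere on $\{f^1\otimes f^2>0\}$, then $A_r=B_r=0$ if and only if $\operatorname{rank}(T)\le r$.*

### 2.3. The general case ($K\ge2$)

With $K$ conditionally independent variables, Kwon and Mbakop split the variables into two groups $\alpha,\alpha'$ and consider the corresponding operator $T_\alpha$. If linear independence holds for some split, then $M=\max_\alpha\operatorname{rank}(T_\alpha)$ [11, Proposition 2.5]. The sum of the functionals (2.1) over all splits then vanishes exactly when $M\le r$. Thus $3r+2$ observations suffice for every $K$.

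The proofs of Theorems 2.2 and 2.3 use only step densities, which are finite mixtures of distributions with independent coordinates. Both theorems therefore apply to each $T_\alpha$. In particular, when $K\ge3$ the optimal degree for $\operatorname{rank}(T_\alpha)\le r$ is exactly $3r+2$.

### 2.4. Connection to the approach of Kasahara and Shimotsu

Kasahara and Shimotsu [8] work with the matrix $P_\Delta$ of cell probabilities of a rectangular partition $\Delta$. Some partition satisfies $\operatorname{rank}(P_\Delta)=\operatorname{rank}(T)$ [11, Proposition 2.6], but it depends on the unknown distribution.

For two scalars, let $\Delta$ be obtained by cutting both axes at the coordinates of $X_1,\dots,X_r$. Row and column operations give $D_r=E[(\det P_\Delta)^2]$. By Theorem 2.1, cutting at $\operatorname{rank}(T)-1$ random observations gives an identifying partition with positive probability, and no identifying partition has fewer cells.

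Without linear independence, the least number $M^*(f)$ of components in (1.1) may exceed $\operatorname{rank}(T)$. Of these two quantities, only the rank can be decided from patterns of bounded size.

**Proposition 2.2.** *For every $k$ and $M$ there are $f,\tilde f\in\mathcal F$, with $M^*(f)\le3$ and $M^*(\tilde f)\ge M$, under which $\Pi_k$ has the same distribution.*

## 3. Estimation

Given an i.i.d. sample of size $N$, let $\hat D_r$ be the U-statistic with kernel $\psi_r$. For $0<\delta<1$, put

$$\tau_r=\|\psi_r\|_\infty\sqrt{\frac{2\ln(r(r+1)/\delta)}{\lfloor N/(3r+2)\rfloor}},\qquad \widehat M=1+\max\{r:\ 3r+2\le N,\ \hat D_r>\tau_r\},$$

where $\max\emptyset=0$. This estimator depends on the data only through $\Pi_N$.

**Corollary 3.1.** *Let $f\in\mathcal F$ and $R=\operatorname{rank}(T)$. Then $P(\widehat M\le R)\ge1-\delta$. If $R=1$, or if $N\ge3R-1$ and $D_{R-1}>2\tau_{R-1}$, then $P(\widehat M=R)\ge1-\delta$. In particular, $\widehat M$ is consistent for $R$ when $\delta\to0$ and $\ln(1/\delta)=o(N)$.*

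We do not claim that $\widehat M$ is more accurate in finite samples than the estimator of [11]. The determinants in (2.1) can be very small when $r$ is large.

## 4. Conclusion

Deciding from relative order whether $\operatorname{rank}(T)\le r$ takes $3r+O(1)$ observations at a time. For a single functional the exact number is $3r+2$ as soon as one variable is a vector.

Two small gaps remain. For two scalars and $r\ge2$, we have not determined whether the optimal degree is $3r+1$ or $3r+2$. For identification from the whole distribution of the pattern, the threshold lies between $3r$ and $3r+2$, and it is $3r$ or $3r+1$ in the setting of Proposition 2.1.

## 5. Proofs

Let $\operatorname{pm}_r$ denote the sum of the principal $r\times r$ minors of a matrix. For bounded vector-valued functions $\xi,\zeta$ and a finite signed measure $\nu$, the Cauchy–Binet and Andréief identities give

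$$\int\det\big(\langle\xi(x_i),\zeta(y_j)\rangle\big)_{i,j\le r}\prod_{i=1}^r\nu(dx_i,dy_i)=r!\,\operatorname{pm}_r\Big(\int\xi(x)\zeta(y)^\top\nu(dx,dy)\Big).\tag{5.1}$$

**Proof of Theorem 2.1.** If $R=\operatorname{rank}(T)\le r$, the first matrix in (2.1) is singular, so $D_r=0$.

For the converse, let $g=f/(f^1\otimes f^2)-1$ on $\{f^1\otimes f^2>0\}$. Since $f^i_m/f^i\le1/\pi_m$, the function $g$ is a finite sum of products of bounded functions. It has mean zero in each variable, so its singular value decomposition is

$$g=\sum_{l=1}^{R-1}\rho_l\,\phi_l\otimes\chi_l,\qquad\rho_l>0,\tag{5.2}$$

where the $\phi_l$ and $\chi_l$ are bounded, centered and orthonormal under $f^1$ and $f^2$ respectively. We have $E\phi_l(X^1)\chi_{l'}(X^2)=\rho_l\mathbf 1\{l=l'\}$. If $R>r$, then (5.1) gives

$$E\det\big(g(X_i^1,X_j^2)\big)_{i,j\le r}=r!\sum_{l_1<\dots<l_r}\rho_{l_1}^2\cdots\rho_{l_r}^2>0.\tag{5.3}$$

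The function $H_0=\det(G(x_i,y_j))$ has $n=r(d_1+d_2)$ real variables. It is the primitive, in all of them, of the integrable function

$$H_n=\det\big(g(x_i,y_j)\big)\prod_if^1(x_i)f^2(y_i).$$

Let $H_l$ be the primitive of $H_n$ in the last $n-l$ variables. For almost all values of the other variables, $H_{l-1}$ is absolutely continuous in variable $l$, with derivative $H_l$. An absolutely continuous function has zero derivative almost everywhere on its zero set. By Fubini's theorem and induction, $H_n=0$ almost everywhere on $\{H_0=0\}$.

If $D_r=0$, then $H_0=0$ almost everywhere on $\{\prod_if(x_i,y_i)>0\}$. Hence the determinant in (5.3) vanishes almost surely, which forces $R\le r$. ∎

The lower bounds need some preparation. Let $u_0,\dots,u_n$ be step functions on an interval, with associated noncommuting letters $e_0,\dots,e_n$. Their *signature* is the formal series $S$ in which the word $e_{i_1}\cdots e_{i_j}$ has coefficient

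$$S(e_{i_1}\cdots e_{i_j})=\int_{s_1<\dots<s_j}u_{i_1}(s_1)\cdots u_{i_j}(s_j)\,ds,$$

and the empty word has coefficient $1$. Splitting the domain of integration gives two standard facts. Signatures of consecutive intervals multiply [4], and $S(w)S(w')$ is the sum of the coefficients of all interleavings of $w$ and $w'$.

If $f=\sum_lc_l\,u_{i(l)}\otimes u_{j(l)}$ is a density, the probability that $X_1^1<\dots<X_k^1$ and $X^2_{\sigma(1)}<\dots<X^2_{\sigma(k)}$ is

$$\sum_{l_1,\dots,l_k}c_{l_1}\cdots c_{l_k}\,S\big(e_{i(l_1)}\cdots e_{i(l_k)}\big)\,S\big(e_{j(l_{\sigma(1)})}\cdots e_{j(l_{\sigma(k)})}\big).\tag{5.4}$$

These probabilities determine the distribution of $\Pi_k$.

The Thue–Morse sequence of order $0$ is $(1)$, and that of order $j+1$ is the sequence of order $j$ followed by its negative. For $a=1,\dots,r$, let $b_a$ vanish outside $I_a=((a-1)/r,a/r]$ and follow the sequence of order $3r+1$ on equal subintervals of $I_a$. We write $t=e_0$ for the letter of the constant function $1$. The signature of $(1,b_1,\dots,b_r)$ on $[0,1]$ is $S=S_1\cdots S_r$, where $S_a$ is the signature on $I_a$ and involves only $t$ and $e_a$.

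**Lemma 5.1.** *Fix $a$ and write $e=e_a$.*

*(i) If a word of length at most $3r+1$ contains $e$ and has a nonzero coefficient in $S_a$, then it contains $e$ an even number of times and $t$ at least once.*

*(ii) Among the terms of $S_a$ of degree two in $e$, those of length three form a multiple of $[e,[e,t]]$. Those of length four form a linear combination of $[e,[e,t]]\,t$ and $t\,[e,[e,t]]$.*

*Proof.* Let $Z_j$ be the signature on the first $2^j$ subintervals, and let a bar denote the substitution $e\mapsto-e$. Then $Z_{j+1}=Z_j\bar Z_j$, so

$$Z_{j+1}-\bar Z_{j+1}=[Z_j-\bar Z_j,\ \bar Z_j-1].$$

By induction, $Z_j-\bar Z_j$ contains only words of length greater than $j$. This proves the parity claim. Also $S_a(e^j)=(\int b_a)^j/j!=0$ for $j\ge1$, which completes (i).

For (ii), denote coefficients by their words, and use $S_a(e)=S_a(et)=0$. Interleaving $e$ with $et$ and with $te$ gives $2eet+ete=ete+2tee=0$. The terms of length three are therefore proportional to $[e,[e,t]]=eet-2ete+tee$.

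Interleaving $et$ with $et$, and $e$ with $ett$, $tte$ and $tet$, gives in turn

$$etet=-2\,eett,\qquad ette=0,\qquad tete=-2\,ttee,\qquad teet=eett+ttee.$$

This is the claim for length four. ∎

Finally, let $w_0,\dots,w_n\in\mathbb R^n$ be the vertices of a centered regular simplex with $|w_m|^2=n$. Then

$$1+\langle u,v\rangle=\frac1{n+1}\sum_{m=0}^n(1+\langle w_m,u\rangle)(1+\langle w_m,v\rangle),\tag{5.5}$$

and all factors are positive when $n|u|^2<1$ and $n|v|^2<1$.

**Proof of Theorem 2.3.** Appending independent uniform coordinates reduces the claim to $d_1=d_2=1$. For $\epsilon\in\{-1,1\}^r$ and small $\eta>0$, let

$$f_\epsilon=1+\eta\sum_{a=1}^r\big(b_a\otimes b_a-\epsilon_a\,b_a\otimes b_{a+1}\big),\qquad b_{r+1}=b_1.$$

The coefficient matrix of the sum has rank $r-1$ if $\prod_a\epsilon_a=1$, and rank $r$ otherwise. Thus $\operatorname{rank}(T)$ is $r$ or $r+1$. By (5.5), $f_\epsilon$ is a mixture of exactly $\operatorname{rank}(T)$ products, whose factors must then be linearly independent. It is positive and has uniform marginals.

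Regard the $2r$ products in the sum as the edges of a cycle whose vertices are the functions $b_a(x)$ and $b_a(y)$. A term of (5.4) with $k=3r-1$ uses each edge some number of times. Suppose that the term is nonzero. By Lemma 5.1(i), every vertex is used an even number of times, so all edge multiplicities have the same parity.

The same lemma shows that a word containing all of $e_1,\dots,e_r$ needs at least $3r$ letters to have a nonzero coefficient in $S_1\cdots S_r$. Some vertex is therefore unused, and all multiplicities are even. Hence the term does not depend on $\epsilon$. ∎

**Proof of Theorem 2.2.** A functional of degree $k$ is also one of degree $k+1$. An $r$-consistent functional yields one in any smaller dimensions, by appending independent uniform coordinates. By symmetry between the two variables, we may take $d_2=1$ and rule out the two cases

$$(d_1,k)=(1,3r)\qquad\text{and}\qquad(d_1,k)=(2,3r+1).$$

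Write $d=d_1$ and $n=k-2r\in\{r,r+1\}$, and suppose that $\Psi$ is $r$-consistent.

*Step 1: the leading form.* The integral defining $\Psi$ makes sense for all real step functions on $[0,1]^d\times[0,1]$. On a fixed grid it is a homogeneous polynomial in the matrix of values. If there are at least $r+2$ rows and columns, the matrices of rank at most $r$ have codimension at least two, so the positive matrices of larger rank form a connected set. Any two step functions share such a grid. After a change of sign, we may thus assume that $\Psi>0$ on all positive step functions of rank greater than $r$.

For step functions $u_0,\dots,u_r$ on $[0,1]^d$, put

$$\Phi(u_0,\dots,u_r)=\Psi\Big(u_0\otimes1+\sum_{a=1}^ru_a\otimes b_a\Big).$$

If $u_0>0$ and the other functions are small, then $\Phi\ge0$, with equality exactly when $u_0,\dots,u_r$ are linearly dependent. In particular, $\Phi$ and its gradient vanish at $u_a=0$ for an open set of the other arguments. So $\Phi$ has no terms of degree less than two in any $u_a$, $a\ge1$.

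Let $q=\lim_{c\to0}c^{-2r}\Phi(u_0,cu_1,\dots,cu_r)$ be the part of degree exactly two in each of $u_1,\dots,u_r$. Then

$$q\ge0\ \text{ whenever }u_0\ge0,\qquad q=0\ \text{ whenever }u_1=u_0.\tag{5.6}$$

Integrating out the second variable gives

$$q=\int h\ \prod_{a=1}^ru_a(x_a)u_a(x_a')\prod_{j=1}^nu_0(z_j),$$

where $h$ depends only on the $d$ orderings of the points $x_a,x_a',z_j$. We take $h$ to be symmetric in the $z_j$ and in each pair $x_a,x_a'$. We write an ordering as a word in these $k$ labels, and extend $h(W)=h(W^1,\dots,W^d)$ multilinearly to linear combinations of orderings.

*Step 2: three relations.* Let $L=\{x_1,x_1',z_1,\dots,z_n\}$. For distinct $p,p'\in L$, let $h_{pp'}$ be $h$ relabelled so that $p,p'$ play the roles of $x_1,x_1'$ and the rest of $L$ play the roles of the $z_j$. Put

$$\Lambda(x,x';p)=[x,[x',p]]+[x',[x,p]].$$

We claim the following, where $U,V,U^i,V^i$ denote words.

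- **(R1)** For each $p\in L$, $\sum_{p'\ne p}h_{pp'}=0$.
- **(R2)** If some $W^i$ equals $U[x_1,x_1']V$, then $h(W)=0$.
- **(R3)** Let $a\ge2$, and let $W^i=U^i\Lambda(x_a,x_a';p^i)V^i$ with $p^i\in L$ for every $i\le d$. If some $p^i$ is $x_1$ or $x_1'$, then $h(W)=0$.

All three proofs use the same device. To *place* a set of labels in given orderings, choose a small box for each label, so that on every axis the projections are separated and correctly ordered. Give the box of $p$ a uniform mass $\theta_p$ in the function to which $p$ belongs. The coefficient of $\prod_p\theta_p$ then picks out those orderings, with a positive factor coming from the symmetries of $h$.

For (R1), note from (5.6) that, when $u_0\ge0$, $q$ is a positive semidefinite quadratic form in $u_1$ which vanishes at $u_0$. Its bilinear form therefore vanishes at $(u_1,u_0)$ for every $u_1$. Place all labels, assigning $p$ to $u_1$ and the rest of $L$ to $u_0$. The coefficient of $\prod\theta$ gives (R1).

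For (R2), the case $d=1$ is the symmetry of $h$. Let $d=2$ and, say, $i=1$. Place all labels other than $x_1,x_1'$. On the second axis, let $m,m'$ be uniform densities on short intervals at the positions of $x_1,x_1'$ in $W^2$. On the first axis, let $m_1,\dots,m_4$ be uniform densities on four consecutive intervals in the gap between $U$ and $V$. Take

$$u_1=(m_1-m_3)\otimes m+s\,(m_2-m_4)\otimes m'.$$

In $u_1(x_1)u_1(x_1')$, the two squares give weight zero to both orders on the first axis. The product $(m_1-m_3)\otimes(m_2-m_4)$ gives weight $1$ to $x_1x_1'$ and $-1$ to $x_1'x_1$. Hence $q$ is proportional to $s$. As $q\ge0$ for both signs of $s$, it vanishes. The coefficient of $s\prod\theta$ gives (R2).

For (R3), place all labels other than $x_a,x_a'$ in the orderings $U^ip^iV^i$. On axis $i$, let $m_i^-$ and $m_i^+$ be uniform densities on short intervals just to the left and right of the projection of the box of $p^i$. Take $u_a=\bigotimes_i(m_i^--m_i^+)$.

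Now integrate over the $i$th coordinates of $x_a,x_a'$. The result is zero if no other point lies between the two intervals, and it is $\frac12\Lambda(x_a,x_a';p)$ if exactly one point $p$ does. In particular, $q=0$ when $\theta_{p^i}=0$. If $p^i$ belongs to $u_1$, then $q\ge0$ for both signs of $\theta_{p^i}$, so the part of $q$ linear in $\theta_{p^i}$ vanishes. The coefficient of $\prod\theta$ gives (R3).

*Step 3: bracketed orderings.* Call $W^i$ *bracketed* if, for some injection $\sigma_i$, it is a product of the $r$ factors $\Lambda(x_a,x_a';z_{\sigma_i(a)})$ and, when $n=r+1$, of the unused $z_j$, in any order. We show that $h(W)=0$ if every $W^i$ is bracketed.

Let $\Omega$ be obtained from $L$ by deleting all $z_{\sigma_i(a)}$ with $a\ge2$ and $i\le d$. Then $x_1,x_1'\in\Omega$ and $|\Omega|\le n-r+3$. By (R3), $h_{pp'}(W)=0$ unless $p,p'\in\Omega$. Thus (R1) becomes

$$\sum_{p'\in\Omega\setminus\{p\}}h_{pp'}(W)=0,\qquad p\in\Omega.\tag{5.7}$$

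This remains true if, in any $W^i$, the factor with $a=1$ is replaced by another linear combination of orderings of its three labels.

If $|\Omega|\le3$, the system (5.7) has only the zero solution, and we are done. Otherwise $n=r+1$ and $d=2$. Write $\Omega=\{x,x',z,z'\}$ with $x=x_1$ and $x'=x_1'$. Both axes delete the same $r-1$ labels, so $z_{\sigma_i(1)}\in\{z,z'\}$ for $i=1,2$. The system (5.7) now gives

$$h_{xz}=h_{x'z'},\qquad h_{xz'}=h_{x'z},\qquad h_{xx'}=-h_{xz}-h_{xz'}.\tag{5.8}$$

By Jacobi's identity, $[x,[x',p]]-[x',[x,p]]=[[x,x'],p]$. By (R2), $h_{xx'}(W)$ is therefore unchanged if $\Lambda(x,x';p)$ is replaced by either $2[x,[x',p]]$ or $2[x',[x,p]]$.

In $W^1$, choose the replacement whose inner bracket is $[x,z]$ or $[x',z']$. In $W^2$, choose the one whose inner bracket is $[x,z']$ or $[x',z]$. By (R2) and (5.8), the first choice makes $h_{xz}$ vanish and the second makes $h_{xz'}$ vanish. Hence $h(W)=h_{xx'}(W)=0$.

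*Step 4: the contradiction.* Take $u_0=1$ and $u_a=b_a^{\otimes d}$. These functions are linearly independent, so $\Phi(1,cu_1,\dots,cu_r)>0$ for all small $c\ne0$.

In each term of $\Phi$, the weight of a $d$-tuple of orderings is a product of $d$ coefficients of $S=S_1\cdots S_r$. By Lemma 5.1(i), a contributing word that contains all the $e_a$ has at least $r$ letters $t$. Its degree in $c$ is therefore at most $k-r\le2r+1$. Together with Step 1, this gives

$$\Phi(1,cu_1,\dots,cu_r)=c^{2r}q+c^{2r+1}q'$$

for some number $q'$. Positivity for both signs of $c$ forces $q>0$.

The words contributing to $q$ contain each $e_a$ exactly twice. Each $S_a$ supplies at least three letters, and there are at most $3r+1$ letters in all. By Lemma 5.1(ii), this part of $S$ is a linear combination of products of the $r$ brackets $[e_a,[e_a,t]]$ and, when $n=r+1$, one further $t$. Restoring the labels in all possible ways turns it into a linear combination of bracketed orderings. Step 3 gives $q=0$, a contradiction. ∎

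**Proof of Corollary 2.1.** If $N\ge3r+2$, the test $\alpha+c\psi_r$ is strictly unbiased for small $c>0$.

Conversely, every null density $f$ is the $L^1$ limit of the alternatives $(1-s)f+sf'$, where $f'\in\mathcal F$ has rank greater than $2r$. A strictly unbiased test $\varphi$ therefore has expectation exactly $\alpha$ under every null density. So $E\varphi-\alpha$ is $r$-consistent, and Theorem 2.2 applies. ∎

**Proof of Proposition 2.1.** We may transform both marginals to be uniform on $[0,1]$. By (5.2),

$$F(x,y)=\langle\gamma(x),\gamma'(y)\rangle,\qquad\gamma(x)=(x,\xi(x)),\qquad\gamma'(y)=(y,\zeta(y)).$$

Here $\xi$ and $\zeta$ are Lipschitz, vanish at $0$ and $1$, and each has values spanning $\mathbb R^{R-1}$. Dots will denote derivatives. Define

$$\omega(x_1,\dots,x_{r-1})=\gamma(1)\wedge\Big(\int_0^{x_1}\gamma\wedge\dot\gamma\Big)\wedge\gamma(x_2)\wedge\dots\wedge\gamma(x_{r-1}),$$

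define $\omega'$ in the same way from $\gamma'$, and let $\kappa=Ff-\partial_xF\,\partial_yF$. Put

$$A_r=E\big\langle\omega(X^1_1,\dots,X^1_{r-1}),\omega'(X^2_1,\dots,X^2_{r-1})\big\rangle^2,$$

$$B_r=\int\det\big(G(x_i,y_j)\big)_{i,j\le r}\prod_{i=1}^r\kappa(x_i,y_i)\,dx_i\,dy_i.$$

The vector $\omega$ is the integral of $\dot\gamma(s_0)\wedge\dots\wedge\dot\gamma(s_r)$ over a region defined by order constraints. Hence $\langle\omega,\omega'\rangle$ is the integral of $\det(f(s_i,s_j'))$ over such a region, which is a signed sum of probabilities of order events for $r+1$ further observations. So $A_r$ has degree $2(r+1)+(r-1)=3r+1$.

The functions $Ff$ and $\partial_xF\,\partial_yF$ are the densities of the coordinatewise maximum of $X_1,X_2$ on the events $\{X_1\le X_2\}$ and $\{X_1^1>X_2^1,\ X_1^2<X_2^2\}$. By (2.2), $B_r$ has degree $2r+(r+1)=3r+1$. Both functionals vanish if $R\le r$.

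Suppose that $R>r$ and $A_r=0$. By positivity of $f$ and continuity, $\langle\omega,\omega'\rangle$ vanishes identically. Since $\gamma(1)=\gamma'(1)=(1,0)$, differentiating in the first arguments shows that

$$\big\langle\xi(x)\wedge\dot\xi(x)\wedge v,\ \zeta(y)\wedge\dot\zeta(y)\wedge v'\big\rangle=0$$

for almost all $x,y$ and all $v,v'\in\bigwedge^{r-2}\mathbb R^{R-1}$.

If both $\xi\wedge\dot\xi$ and $\zeta\wedge\dot\zeta$ were nonzero at such a pair, their planes would lie in a common subspace of dimension $r$, because $4\le r\le R-1$. We could then choose $v,v'$ to complete both to the volume element of that subspace, a contradiction. So one of them, say $\zeta\wedge\dot\zeta$, vanishes almost everywhere. It follows that

$$\kappa=\langle\gamma\wedge\dot\gamma,\gamma'\wedge\dot\gamma'\rangle=\langle\xi-x\dot\xi,\ \zeta-y\dot\zeta\rangle.$$

By (5.1), $B_r=r!\operatorname{pm}_r(Q_\xi Q_\zeta^\top)$, where $Q_\xi=\int_0^1\xi(\xi-x\dot\xi)^\top dx$ and $Q_\zeta$ is defined likewise. Integration by parts shows that the symmetric part of $Q_\xi$ is $\frac32\int\xi\xi^\top$, which is positive definite. The same holds for $Q_\zeta$, which is moreover symmetric because $\zeta\wedge\dot\zeta=0$.

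Thus $Q_\xi Q_\zeta^\top$ is similar to $Q_\zeta^{1/2}Q_\xi Q_\zeta^{1/2}$. This matrix has a positive definite symmetric part, so all its principal minors are positive. Hence $B_r>0$. ∎

**Proof of Proposition 2.2.** Again take $d_1=d_2=1$. Identify $\mathbb R^3$ with the span of $e_0,e_1,e_2$ and discard words longer than $k$. The signatures of $\mathbb R^3$-valued step functions are the products of elements $\exp(v)$. They form a connected nilpotent Lie group whose Lie algebra is generated by $\mathbb R^3$.

Let $\mathcal C=\{v:v_0>0,\ v_1^2+v_2^2<v_0^2/2\}$. Since $\mathcal C$ spans $\mathbb R^3$, the semigroup generated by $\exp(\mathcal C)$ has an interior point $Z$. Here we use Krener's theorem [10] that the set reachable in forward time by a bracket-generating family of vector fields has nonempty interior.

Let $n=2^{M+1}$ and $v^j=(1,\cos(2\pi j/n),\sin(2\pi j/n))$. For small $s>0$, the element $(\prod_{j=1}^n\exp(sv^j))^{-1}Z$ still belongs to the semigroup. So $Z$ is the signature of two step functions on $[0,1]$. One of them, $u$, takes its values in $\mathcal C$. The other, $\tilde u$, first takes positive multiples of $v^1,\dots,v^n$ and then takes values in $\mathcal C$.

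Let $f$ be proportional to $u_0\otimes u_0-u_1\otimes u_1-u_2\otimes u_2$, and define $\tilde f$ in the same way from $\tilde u$. Both are nonnegative step functions with the same normalizing constant. By (5.4), they give $\Pi_k$ the same distribution. By (5.5), $M^*(f)\le3$.

The matrix of values of $\tilde f$ contains an $n\times n$ block that vanishes exactly on its diagonal. We conclude by a standard argument (see [2]). Given a mixture representation, assign to each row of the block the set of components that give that row positive mass. Rows with the same set have the same zeros, so these $n$ sets are distinct. Therefore $2^{M^*(\tilde f)}\ge n$. ∎

**Proof of Corollary 3.1.** Hoeffding's inequality for U-statistics [7] bounds each of $P(\hat D_r-D_r\ge\tau_r)$ and $P(D_r-\hat D_r\ge\tau_r)$ by

$$\exp\Big(-\frac{\lfloor N/(3r+2)\rfloor\,\tau_r^2}{2\|\psi_r\|_\infty^2}\Big)=\frac{\delta}{r(r+1)}.$$

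These bounds sum to $\delta$ over $r\ge1$. Apply the first for every $r\ge R$, where $D_r=0$, and, if $R\ge2$, apply the second for $r=R-1$. This gives both inequalities. Consistency follows because $D_{R-1}>0$ by Theorem 2.1, while $\tau_{R-1}\to0$. ∎

## References

[1] Baringhaus, L. and Grübel, R. (2026). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.

[2] Beasley, L. B. and Laffey, T. J. (2009). Real rank versus nonnegative rank. *Linear Algebra Appl.* **431** 2330–2335.

[3] Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. *Bernoulli* **20** 1006–1028.

[4] Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Ann. of Math.* **65** 163–178.

[5] Glebov, R., Grzesik, A., Klimošová, T. and Král', D. (2015). Finitely forcible graphons and permutons. *J. Combin. Theory Ser. B* **110** 112–135.

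[6] Hoeffding, W. (1948). A non-parametric test of independence. *Ann. Math. Statist.* **19** 546–557.

[7] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[8] Kasahara, H. and Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *J. R. Stat. Soc. Ser. B* **76** 97–111.

[9] Král', D. and Pikhurko, O. (2013). Quasirandom permutations are characterized by 4-point densities. *Geom. Funct. Anal.* **23** 570–579.

[10] Krener, A. J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* **12** 43–52.

[11] Kwon, C. and Mbakop, E. (2019). Estimation of the number of components of non-parametric multivariate finite mixture models. arXiv:1908.03656.

[12] Mal'cev, A. I. (1953). Nilpotent semigroups. *Ivanov. Gos. Ped. Inst. Uč. Zap. Fiz.-Mat. Nauki* **4** 107–111.

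[13] McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

[14] Weihs, L., Drton, M. and Meinshausen, N. (2018). Symmetric rank covariances: a generalized framework for nonparametric measures of dependence. *Biometrika* **105** 547–562. arXiv:1708.05653.

[15] Yanagimoto, T. (1970). On measures of association and a related problem. *Ann. Inst. Statist. Math.* **22** 57–63.
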